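# Weight-Free Estimation with a Secondary Outcome in Matched Case-Control Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

The population regression of a secondary outcome is usually recovered from case-control data by weighting with known sampling fractions, or by modeling disease risk. In an individually matched study, every matched set has its own sampling fractions, and these are often unknown. We show that they can be eliminated. For matched pairs, the product of the case and control residuals is orthogonal to every antisymmetric function of the two covariate vectors. This holds for any link function, without a disease model, a known prevalence or a rare disease assumption. It yields root-$n$ estimators under an identification condition, which requires the outcome to be associated with the disease. Under moment and overlap conditions these equations carry all the information in a pair, and we obtain the efficiency bound in closed form.

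We also determine which matching ratios identify the slopes when each set has its own intercept. The classification holds for almost every distribution on a finite support with at least six covariate values and untied linear predictors. Without a disease model, two cases and two controls are necessary and sufficient. With a conditional logistic disease model, the identity and log links need four subjects per set, so one case and three controls suffice. The logit link still needs two of each.

## 1 Introduction

Case-control studies record many traits besides the disease that determined sampling, and investigators often want the population regression of such a secondary outcome on covariates. Many of these studies are individually matched, for instance on neighborhood, family, clinic or date of blood draw. For the primary outcome, conditional logistic regression removes the unknown features of each matched set (Breslow et al., 1978). We ask whether there is a counterpart for secondary outcomes.

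For unmatched studies several methods are available. Inverse probability weighting (IPW) needs only a mean model and the sampling fractions (Richardson et al., 2007). Lin and Zeng (2009) used a retrospective likelihood. Wei et al. (2013) and Ma and Carroll (2016) weakened its distributional assumptions while keeping a logistic model for disease given the outcome and covariates, and Ma and Carroll allowed a single unknown prevalence. Tchetgen Tchetgen (2014) expressed the outcome mean in cases and controls through the population mean, the disease risk and a selection bias function. Sofer et al. (2017), whose paper is our starting point, used this parameterization to add a control function to the IPW equation. They showed that, with known sampling fractions, a disease model can improve on IPW. They treated the identity and log links and left the logit link open.

Methods that accommodate matching draw on outside information. They use stratum sampling fractions (Reilly et al., 2005), stratum-specific disease risks (van der Laan, 2008), or the underlying cohort (Saarela et al., 2012). For a different target, a direct genetic effect on the disease, Berzuini et al. (2012) used within-pair equations and a rare disease approximation. Without outside information, there are as many unknown prevalences as matched sets. We know of no earlier consistent estimator of the secondary regression in this setting that leaves the association between outcome and disease unrestricted.

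Here we eliminate the prevalences exactly. For pairs with a common mean model, we give unbiased estimating functions for every link (Theorem 1). Under moment and overlap conditions, we prove that they form the whole orthogonal complement of the nuisance tangent space, and we derive the efficient estimator (Theorem 2).

We then allow the matching factors to shift the outcome mean arbitrarily. Without a disease model, and under boundedness conditions, a single case per set never identifies the slopes, however many controls it has (Theorem 3). For finite supports satisfying condition (F) below, Theorem 4 shows that sets of $r$ cases and $c$ controls identify the slopes at almost every distribution exactly in the following situations.

| Link | Disease risk unrestricted | Conditional logistic disease model |
|---|---|---|
| identity or log | $\min(r,c)\ge2$ | $r+c\ge4$ |
| logit | $\min(r,c)\ge2$ | $\min(r,c)\ge2$ |

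Thus a disease model, which improves precision in the setting of Sofer et al., can decide identification in a matched study. It does so for the two links that they treated, and it does not for the logit link.

Eliminating incidental parameters by exact moment equations is the idea of functional differencing (Bonhomme, 2012). In binary panel models, Chamberlain (2010) proved impossibility results, and Davezies et al. (2023) obtained moments from determinants. Lindsay (1983) and Hahn (1997) proved the efficiency of conditional scores in mixture models. Those papers have a parametric likelihood given the incidental parameter. In our problem the outcome distribution is unspecified within each set.

Section 2 defines the models and Section 3 gives the main results. Section 4 verifies the identification condition in examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Model

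Let $D$ be the disease indicator, $Y$ the secondary outcome, and $X\in\mathbb R^q$ a bounded covariate vector. Let $Z$ denote the matching stratum, which may be partly or wholly unrecorded. Its recorded part $V$, if there is one, is included in $X$. We write $E_{\rm pop}$ for expectation in the source population, and put
$$
p(X,Z)=P_{\rm pop}(D=1\mid X,Z)\in(0,1),\qquad \pi(Z)=P_{\rm pop}(D=1\mid Z).
$$
Let $F_1$ and $F_0$ be the laws of $(X,Y)$ among the cases and the controls of stratum $Z$.

An $r{:}c$ matched set, with $r,c\ge1$, is formed by drawing $Z$ from an unknown distribution and then drawing, independently, $r$ cases from $F_1$ and $c$ controls from $F_0$. The cases are listed first. We observe $n$ independent copies of $(X_j,Y_j)_{j\le r+c}$, with law $P$ and expectation $E$. We assume $EY_j^4<\infty$. The prevalences $\pi(Z)$ are unknown, and the law of $X$ given $Z$ is unrestricted.

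We consider two models for the outcome. The *common mean model* is
$$
E_{\rm pop}(Y\mid X,Z)=\mu(X;\beta), \tag{1}
$$
where $\mu$ and its first two derivatives in $\beta$ are bounded on compact sets of $\beta$. It includes $\mu=g^{-1}(X^T\beta)$ for any smooth link $g$. The *set effects model* is
$$
g\{E_{\rm pop}(Y\mid X,Z)\}=\eta(Z)+X^T\beta, \tag{2}
$$
where $\eta$ is unrestricted and $g$ is the identity, log or logit link. For the logit link $Y$ is binary. Either model may be combined with the *conditional logistic disease model*
$$
\operatorname{logit}p(X,Z)=\nu(Z)+\alpha^TX, \tag{3}
$$
with $\nu$ unrestricted. In (2) and (3) the coefficients of $V$ are absorbed in the intercepts. We write $e(x)=\exp(\alpha^Tx)$, and $\beta_0$ for the true value of $\beta$.

Let $\varepsilon=Y-E_{\rm pop}(Y\mid X,Z)$. Let $\gamma(X,Z)$ be the selection bias function, that is, the mean of $Y$ in cases minus its mean in controls, given $(X,Z)$. The parameterization of Tchetgen Tchetgen (2014) is
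$$
E_{\rm pop}(\varepsilon\mid X,D,Z)=\gamma(X,Z)\{D-p(X,Z)\}.
$$
For a function $u(x,y)$, define the signed measure $F_d[u](A)=\int 1_A(x)\,u\,dF_d$. If $f$ is the population law of $X$ in the stratum, then
$$
F_1[\varepsilon]=\frac{\gamma\,p(1-p)}{\pi}\,f,\qquad F_0[\varepsilon]=-\frac{\gamma\,p(1-p)}{1-\pi}\,f. \tag{4}
$$
The two measures are proportional. IPW cancels them by using the constant of proportionality. An antisymmetric product cancels them without it.

## 3 Semiparametric theory

### 3.1 Unbiased estimating functions

Call a function $k$ of the covariate vectors of a set *alternating* if it changes sign whenever two of them are exchanged. For model (2), define
$$
(R,H)=\begin{cases}(Y-X^T\beta,\ 1)&\text{identity link},\\ (Y\exp(-X^T\beta),\ 1)&\text{log link},\\ (Y\exp(-X^T\beta),\ 1-Y)&\text{logit link}.\end{cases}
$$
Then (2) is equivalent to $E_{\rm pop}(R-aH\mid X,Z)=0$, where $a=\eta(Z)$ for the identity link and $a=\exp\eta(Z)$ otherwise.

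**Theorem 1.** *At the true parameter, $E(k\rho)=0$ for every bounded alternating $k$ in each of the following settings.*

*(a) In $1{:}1$ sets under model (1), with*
$$\rho=\{Y_1-\mu(X_1;\beta)\}\{Y_2-\mu(X_2;\beta)\}.$$

*(b) In $2{:}2$ sets under model (2), for any of the three links, with*
$$\rho=(R_1H_2-R_2H_1)(R_3H_4-R_4H_3).$$

*(c) In $1{:}3$ sets under models (2) and (3), for the identity or log link, with*
$$
\rho=\det\begin{pmatrix}1&e(X_2)&(R_2-R_1)^2\\ 1&e(X_3)&(R_3-R_1)^2\\ 1&e(X_4)&(R_4-R_1)^2\end{pmatrix}.
$$

For example, $(X_1-X_2)\varepsilon_1\varepsilon_2$ has mean zero in matched pairs. Part (c) applies to $3{:}1$ sets after exchanging the roles of cases and controls and changing the sign of $\alpha$. In larger sets the theorem can be applied to subsets.

Let $W$ be the list of the covariate vectors of the set in lexicographic order. Let $S$ be the sign of the permutation that sorts them, with $S=0$ if there is a tie. The alternating functions are those of the form $S\kappa(W)$, so Theorem 1 says that
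$$
E(S\rho\mid W)=0. \tag{5}
$$

### 3.2 Asymptotic properties

We say that $P$ is *well identified* if the following two conditions hold.

- **(I1)** For each $\beta\ne\beta_0$, $E\{S\rho(\beta)\mid W\}$ is nonzero with positive probability.
- **(I2)** For each vector $v\ne0$, $E\{S\,\partial\rho(\beta_0)/\partial\beta^T\mid W\}v$ is nonzero with positive probability.

In setting (c) we also require a nonsingular conditional logistic information for $\alpha$, and we replace $\alpha$ by its conditional logistic estimate. These conditions are verified in Theorem 4 and Section 4.

Let $B_1,B_2,\dots$ enumerate the boxes with rational corners, and put $k_l=S\,1(W\in B_l)$. Write $\mathbb P_n$ for the average over sets. In the spirit of Domínguez and Lobato (2004), let $\widehat\beta$ minimize
$$
\sum_{l\ge1}4^{-l}\,[\mathbb P_n\{k_l\,\rho(\beta)\}]^2
$$
over a compact set that has $\beta_0$ in its interior.

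**Corollary 1.** *In each setting of Theorem 1, if $P$ is well identified, then $\widehat\beta$ is asymptotically linear, and $n^{1/2}(\widehat\beta-\beta_0)$ has a centered normal limit.*

### 3.3 The semiparametric efficient estimator for pairs

We now consider pairs under model (1), and use two conditions.

- **(C1)** $\operatorname{var}(Y\mid X,D,Z)$ is bounded away from zero, and $E(\varepsilon^4\mid X,D,Z)$ is bounded.
- **(C2)** $P$ has a density, bounded away from zero, with respect to some law $P^*$ of the following form. Under $P^*$ the two members are independent and identically distributed given $V$, with $E^*(\varepsilon\mid X)=0$ and $0<E^*(\varepsilon^2\mid X)<\infty$.

Condition (C2) expresses overlap. Given (C1), it holds whenever the pair has a positive continuous density on a product of open or countable sets that are the same for both members (Appendix A.1).

If disease risk is unrestricted, put $\theta=\beta$ and $\rho=\varepsilon_1\varepsilon_2$. Under (3), put $\theta=(\beta^T,\alpha^T)^T$ and
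$$
\rho=\Big(\varepsilon_1\varepsilon_2,\ \frac{e(X_2)}{e(X_1)+e(X_2)}\Big)^T.
$$
Here $\varepsilon_j=Y_j-\mu(X_j;\beta)$ is regarded as a function of $\beta$. Define
$$
J=E(S\,\partial\rho/\partial\theta^T\mid W),\qquad \Omega=E(\rho\rho^T\mid W),\qquad \mathcal I=E(J^T\Omega^{-1}J).
$$
Tangent spaces are formed from paths $P_s$, $s\ge0$, in the model that are differentiable in quadratic mean and along which $E_s\{(1+Y_1^2)(1+Y_2^2)\}$ is bounded.

**Theorem 2.** *Consider $1{:}1$ sets under model (1), with or without (3), and assume (C1) and (C2).*

*(a) The orthogonal complement of the nuisance tangent space in $L_2^0(P)$ is*
$$\mathcal K=\{S\,\kappa(W)^T\rho\}\cap L_2(P).$$

*(b) The efficient score for $\theta$ is $-J^T\Omega^{-1}S\rho$. If $\mathcal I$ is nonsingular, then $\mathcal I^{-1}$ is the efficiency bound, in both the convolution and the local asymptotic minimax sense.*

Without a disease model, every influence function therefore comes from Theorem 1(a). Model (3) adds only the conditional logistic equations. They play the role that the control function plays in Sofer et al. (2017).

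To attain the bound, split the sets into two halves. On each half use a matrix function $\widehat\kappa(W)$ fitted on the other half. Let $\widehat\theta$ be obtained by one Newton step for the equation $\mathbb P_n\{\widehat\kappa S\rho(\theta)\}=0$, starting from a root-$n$ consistent estimator such as that of Corollary 1.

**Corollary 2.** *Assume the conditions of Theorem 2. Suppose that $\widehat\kappa\to\kappa^*$ in $L_2(P)$, in probability, and that $E(\kappa^*J)$ is nonsingular. Then $\widehat\theta$ has influence function $-\{E(\kappa^*J)\}^{-1}\kappa^*S\rho$. It is efficient if $\kappa^*=J^T\Omega^{-1}$.*

No rate of convergence is needed for $\widehat\kappa$, and it may be based on misspecified working models.

### 3.4 Identification with set effects

Matching on family or neighborhood is meant to control for factors that may also affect $Y$, which leads to model (2). In a sample not selected on disease, two subjects per stratum suffice to remove $\eta(Z)$. In a case-control sample they do not.

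**Theorem 3.** *Consider model (2) with disease risk unrestricted. Assume (C1), that $\eta$ is bounded, and that $p$ is bounded away from $0$ and $1$. There is a $\delta>0$ such that, for every $r{:}c$ design with $\min(r,c)=1$, every $\beta$ with $|\beta-\beta_0|<\delta$ is compatible with $P$.*

The theorem allows any bounded covariate distribution. It applies, for instance, to disease-discordant sibling pairs with unrestricted family effects.

For the full classification we use finite supports.

- **(F)** $X$ takes values in a set $\mathcal X$ of $N\ge6$ points that is not contained in an affine hyperplane, and $Y$ takes values in a finite set $\mathcal Y$. For some $\eta_0$, all the means $g^{-1}(\eta_0+x^T\beta_0)$ lie strictly between $\min\mathcal Y$ and $\max\mathcal Y$. When (3) is imposed, the values $\alpha^Tx$ are distinct, and for the logit link so are the values $x^T\beta_0$.

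Let $\mathcal P(\beta)$ be the set of laws of an $r{:}c$ set generated by strata on $\mathcal X\times\mathcal Y$ that have slope $\beta$ and means strictly inside the range of $\mathcal Y$. When (3) is imposed, the strata must also satisfy it with the given $\alpha$. This set is convex and finite dimensional. "Almost every" refers to Lebesgue measure on its affine hull.

**Theorem 4.** *Consider model (2), with or without (3), and assume (F). Call the design adequate if $\min(r,c)\ge2$, or if (3) is imposed, the link is the identity or log, and $r+c\ge4$.*

*(a) If the design is adequate, then for almost every $P\in\mathcal P(\beta_0)$ the law of four suitably chosen members is well identified. Hence $\beta_0$ is identified and root-$n$ estimable.*

*(b) If the design is not adequate, then for almost every $P\in\mathcal P(\beta_0)$, and indeed for every $P$ in its relative interior, all $\beta$ in a neighborhood of $\beta_0$ are compatible with $P$.*

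## 4 Examples

### 4.1 Continuous covariates

The simulations of Sofer et al. (2017) use a linear mean, a logistic disease risk and a polynomial selection bias function. We consider a matched version of that model.

**Proposition 1.** *Suppose that $X$ has a Lebesgue density and is independent of $Z$ in the population. Suppose that (3) holds with $\alpha\ne0$ and $\nu$ bounded, and that $\gamma$ is a nonzero polynomial in $X$. For the identity link, with a free intercept in model (1), $P$ is well identified in all three settings of Theorem 1.*

These assumptions describe only the true distribution. The estimators in settings (a) and (b) use none of them beyond the mean model.

### 4.2 Discrete covariates

**Proposition 2.** *Let $\mu(x;\beta)=g^{-1}(x^T\beta)$, where $g^{-1}$ is smooth with positive derivative. Suppose that $X$ takes $N\ge q+2$ values spanning $\mathbb R^q$, that $Y$ takes finitely many values, and that all true means lie strictly inside the range of $Y$. Then almost every law of a $1{:}1$ set in model (1) with parameter $\beta_0$ is well identified.*

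### 4.3 The size of the bound

Take $\mu=\beta X$, with a scalar $X$ independent of $(Z,D,\varepsilon)$. Let $p$, $\gamma$ and $\sigma^2=\operatorname{var}(Y\mid X,D,Z)$ be constant. Then $J=\gamma|X_1-X_2|/2$ and $\Omega$ is constant. With disease risk unrestricted, the efficient equation is $\mathbb P_n\{(X_1-X_2)\varepsilon_1\varepsilon_2\}=0$, and
$$
\mathcal I^{-1}=\frac{2\,(\sigma^2+\gamma^2p^2)\,\{\sigma^2+\gamma^2(1-p)^2\}}{\gamma^2\operatorname{var}(X)}. \tag{6}
$$

## 5 Discussion

A matched case-control study can identify a secondary regression without any information on sampling fractions. Pairs suffice under a common mean model, subject to (I1) and (I2). With set effects the composition of the sets matters. Without a disease model, a second case does what no number of additional controls can do.

The main statistical cost is visible in (6). The information comes from the association between $Y$ and $D$, and the information for $\beta$ in Theorem 2 is zero when $\gamma\equiv0$. The estimators are therefore suited to outcomes strongly related to the disease, such as body mass index in a diabetes study. When the association may be weak, one can invert the studentized statistic $n^{1/2}\mathbb P_n(k\rho)$ in settings (a) and (b), as in Stock and Wright (2000). Provided its variance is nonsingular, its null limit does not depend on (I1) or (I2).

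Theorems 2 and 3, and Theorem 4(b), treat the unrecorded part of $Z$ as unrestricted. If the matching variables are fully recorded and take few values, sets can be pooled, and those lower bounds need not apply. We have derived the efficiency bound only for pairs. Under the disease model, our impossibility results cover only finite supports. Finally, parts (b) and (c) of Theorem 1 need four distinct covariate vectors, so a single genotype without other covariates is not enough.

## References

Berzuini, C., Vansteelandt, S., Foco, L., Pastorino, R. and Bernardinelli, L. (2012). Direct genetic effects and their estimation from matched case-control data. *Genetic Epidemiology* 36. arXiv:1112.5130.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Breslow, N. E., Day, N. E., Halvorsen, K. T., Prentice, R. L. and Sabai, C. (1978). Estimation of multiple relative risk functions in matched case-control studies. *American Journal of Epidemiology* 108, 299–307.

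Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78, 159–168.

Davezies, L., D'Haultfœuille, X. and Mugnier, M. (2023). Fixed-effects binary choice models with three or more periods. *Quantitative Economics* 14. arXiv:2009.08108.

Domínguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* 72, 1601–1615.

Hahn, J. (1997). A note on the efficient semiparametric estimation of some exponential panel models. *Econometric Theory* 13, 583–588.

Lin, D. Y. and Zeng, D. (2009). Proper analysis of secondary phenotype data in case-control association studies. *Genetic Epidemiology* 33, 256–265.

Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Annals of Statistics* 11, 486–497.

Ma, Y. and Carroll, R. J. (2016). Semiparametric estimation in the secondary analysis of case-control studies. *Journal of the Royal Statistical Society B* 78, 127–151.

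Reilly, M., Torrång, A. and Klint, Å. (2005). Re-use of case-control data for analysis of new outcome variables. *Statistics in Medicine* 24, 4009–4019.

Richardson, D. B., Rzehak, P., Klenk, J. and Weiland, S. K. (2007). Analyses of case-control data for additional outcomes. *Epidemiology* 18, 441–445.

Saarela, O., Kulathinal, S. and Karvanen, J. (2012). Secondary analysis under cohort sampling designs using conditional likelihood. *Journal of Probability and Statistics*, Article 931416.

Sofer, T., Cornelis, M. C., Kraft, P. and Tchetgen Tchetgen, E. J. (2017). Control function assisted IPW estimation with a secondary outcome in case-control studies. *Statistica Sinica* 27, 785–804. arXiv:1407.4413.

Stock, J. H. and Wright, J. H. (2000). GMM with weak identification. *Econometrica* 68, 1055–1096.

Tchetgen Tchetgen, E. J. (2014). A general regression framework for a secondary outcome in case-control studies. *Biostatistics* 15, 117–128.

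van der Laan, M. J. (2008). Estimation based on case-control designs with known prevalence probability. *International Journal of Biostatistics* 4(1).

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wei, J., Carroll, R. J., Müller, U. U., Van Keilegom, I. and Chatterjee, N. (2013). Robust estimation for homoscedastic regression in the secondary analysis of case-control data. *Journal of the Royal Statistical Society B* 75, 185–206.

## Appendix: Mathematical derivations

### A.1 Preliminaries

**Lemma 1.** *Let $F_1,F_0$ be finite nonzero measures with equivalent $x$-marginals, and let $u$ be integrable under both. After normalization, they are the case and control laws of a stratum with $E_{\rm pop}(u\mid X)=0$ if and only if $F_0[u]=-tF_1[u]$ for some $t>0$. That stratum satisfies (3) if and only if $F_1[1]$ is proportional to $F_0[e]$.*

*Proof.* The strata with these case and control laws are those whose law is proportional to $tF_1$ on $\{D=1\}$ and to $F_0$ on $\{D=0\}$, for some $t>0$. The conditional mean of $u$ vanishes exactly when $tF_1[u]+F_0[u]=0$. The odds of disease given $X$ are $t\,dF_1[1]/dF_0[1]$. ∎

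A mixture of laws in one of our models, all with the same parameter, is again in the model: take the disjoint union of their strata.

**Lemma 2.** *Under (C1), $\gamma$ is bounded, and there is a bounded function $\zeta$ of $(X,Y,D,Z)$ with $E(\zeta\mid X,D,Z)=0$ and $E(\zeta Y\mid X,D,Z)=1$.*

*Proof.* Condition on $(X,D,Z)$. The bound $C$ on the fourth moment of $\varepsilon$ bounds its mean, and hence bounds $\gamma$. Let $\varepsilon_T$ be $\varepsilon$ truncated to $[-T,T]$. Then $|\operatorname{cov}(\varepsilon-\varepsilon_T,\varepsilon)|\le C^{3/4}/T$. So $\operatorname{cov}(\varepsilon_T,\varepsilon)$ is bounded away from zero for a large fixed $T$. Take $\zeta=(\varepsilon_T-E\varepsilon_T)/\operatorname{cov}(\varepsilon_T,\varepsilon)$. ∎

*A sufficient condition for (C2).* Suppose the pair has a positive continuous density on $\mathcal V\times\mathcal O\times\mathcal O$, as described in Section 3.3. Exhaust $\mathcal V$ and $\mathcal O$ by increasing compact sets $\mathcal V_K$ and $\mathcal O_K$. Let $K$ be the first index with $(v,o)\in\mathcal V_K\times\mathcal O_K$. Define $f(v,o)$ as the smaller of $1$ and the minimum of the density on $\mathcal V_K\times\mathcal O_K^2$. Then $f(v,o_1)f(v,o_2)$ is at most the density.

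Divide $f$ by $1+\varepsilon^2$. For each $x$, scale it down on one of the sets $\{\varepsilon>0\}$ and $\{\varepsilon<0\}$ so that $\varepsilon$ has mean zero. Both sets have positive measure by (C1). The normalized product is a suitable $P^*$.

### A.2 Proof of Theorem 1

Condition on $Z$. For finite signed measures, put
$$\langle\lambda_1,\dots,\lambda_m\rangle=\int k\,d\lambda_1\cdots d\lambda_m.$$
This form is multilinear and alternating, so it vanishes on linearly dependent arguments.

(a) We have $E(k\rho\mid Z)=\langle F_1[\varepsilon],F_0[\varepsilon]\rangle$, which is zero by (4).

(b) We have $E(k\rho\mid Z)=4\langle F_1[R],F_1[H],F_0[R],F_0[H]\rangle$. The arguments are dependent, since Lemma 1 gives
$$
tF_1[R]-at\,F_1[H]+F_0[R]-aF_0[H]=0. \tag{7}
$$

(c) Expand the square in the third column. The term $R_1^2$ is a multiple of the first column and drops out. Hence
$$
E(k\rho\mid Z)=6\langle F_1[1],F_0[1],F_0[e],F_0[R^2]\rangle-12\langle F_1[R],F_0[1],F_0[e],F_0[R]\rangle. \tag{8}
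$$
Under (3), $F_0[e]$ is proportional to $F_1[1]$. The first term therefore vanishes for every $\beta$, and the second vanishes at $\beta_0$ by (7). ∎

### A.3 Proof of Corollary 1

Let $\Psi_n(\beta)=(2^{-l}\mathbb P_n\{k_l\rho(\beta)\})_{l\ge1}\in\ell^2$, and let $\Psi$ be its mean. On compact sets, $\rho$ and its first two derivatives are bounded by a multiple of $1+\sum_jY_j^2$. Thus $\Psi_n$ and its derivative $\dot\Psi_n$ converge uniformly in probability to $\Psi$ and $\dot\Psi$. Theorem 1 and the moment assumption give $\|\Psi_n(\beta_0)\|=O_p(n^{-1/2})$.

The boxes determine finite signed measures. So (I1) makes $\beta_0$ the only zero of $\Psi$, and $\widehat\beta$ is consistent. Likewise, (I2) makes $\Gamma=\dot\Psi(\beta_0)^T\dot\Psi(\beta_0)$ nonsingular. Expanding the first-order condition gives
$$
\widehat\beta-\beta_0=-\Gamma^{-1}\mathbb P_n\{k^\circ\rho(\beta_0)\}+o_p(n^{-1/2}),\qquad k^\circ=\sum_l4^{-l}E(k_l\,\partial\rho/\partial\beta)\,k_l.
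$$
The function $k^\circ$ is bounded and alternating, so the summands have mean zero and finite variance. In setting (c) the expansion has one more term, linear in $\widehat\alpha-\alpha$, and $\widehat\alpha$ is asymptotically linear. ∎

### A.4 Proof of Theorem 2

By (C1), $J$ is bounded. Given $(X_1,X_2)$, the product $\varepsilon_1\varepsilon_2$ has bounded mean and variance bounded away from zero. The second component of $\rho$, when present, is bounded away from zero. Hence $\Omega^{-1}$ is bounded.

*Step 1: projection of scores.* Consider a path with score $\ell$ and parameter $\theta+s\delta+o(s)$. For bounded $\kappa$, equation (5) holds along the path. For the second component of $\rho$, this follows because $F_1[1]\propto F_0[e]$ and $e(x_1)e(x_2)/\{e(x_1)+e(x_2)\}$ is symmetric.

The moment bound on paths permits differentiation of $E_s\{S\kappa^T\rho(\theta_s)\}=0$ at $s=0$. It gives $E(S\rho\,\ell\mid W)=-J\delta$. The projection of $\ell$ on the closed space $\mathcal K$ is therefore
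$$
-\delta^TJ^T\Omega^{-1}S\rho. \tag{9}
$$
In particular, nuisance scores are orthogonal to $\mathcal K$.

*Step 2: a family of nuisance scores.* Put $e\equiv1$ if (3) is not imposed. Let $\sigma^2(x)=E^*(\varepsilon^2\mid x)$, and let
$$A_K=\{x:E^*(|\varepsilon|\mid x)\ge1/K,\ \sigma^2(x)\le K\}.$$
These sets increase to a set of full measure. The function
$$
\xi=\frac{\operatorname{sign}\varepsilon-E^*(\operatorname{sign}\varepsilon\mid X)}{E^*(|\varepsilon|\mid X)}
$$
is bounded on each $A_K$, with $E^*(\xi\mid X)=0$ and $E^*(\varepsilon\xi\mid X)=1$.

Let $\mathcal H$ consist of the functions $h(x,y)$ that vanish off some $A_K$ and have $E^*(h^2\mid X)$ bounded. For $t>0$, let $\mathcal H_t$ be the linear space of pairs $(h_1,h_2)\in\mathcal H^2$ such that
$$
E^*(\varepsilon h_2\mid X)=-t\,e(X)\,E^*(\varepsilon h_1\mid X)
$$
and, if (3) is imposed, $E^*(h_1\mid X)=E^*(h_2\mid X)$. Let $\mathcal H_t^+$ be the convex cone of those pairs that, for some $K$, are bounded below by a positive constant on $A_K$ and vanish elsewhere.

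This cone spans $\mathcal H_t$. Indeed, given $(h_1,h_2)\in\mathcal H_t$ vanishing off $A_K$, put
$$
G_j=1_{A_K}\big\{|h_j|-E^*(|h_j|\mid X)-\xi\,E^*(\varepsilon|h_j|\mid X)+C\big\}.
$$
On $A_K$ we have $E^*(G_j\mid X)=C$ and $E^*(\varepsilon G_j\mid X)=0$. For large $C$ we also have $G_j\ge|h_j|+1$ there. So both $(G_1,G_2)$ and $(G_1+h_1,G_2+h_2)$ lie in $\mathcal H_t^+$.

For a pair in $\mathcal H_t^+$, define
$$dQ=e(X_1)\,h_1(X_1,Y_1)\,h_2(X_2,Y_2)\,dP^*.$$
Given $V$ this is a product measure. By Lemma 1, $Q$ is a multiple of a law in the model with parameter $\theta$. By (C2), $L_Q=dQ/dP$ belongs to $L_2(P)$. Hence the normalized measures $P+sQ$ form a nuisance path with score $L_Q-EL_Q$. The moment bound on paths follows from Cauchy–Schwarz, because $E\{(1+Y_1^4)(1+Y_2^4)\}<\infty$ by (C1) and conditional independence.

*Step 3: functions orthogonal to these scores.* Let $\psi\in L_2^0(P)$ be orthogonal to all the scores of Step 2. By (C2), $\psi\in L_2(P^*)$. Put
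$$\mathcal B(h_1,h_2)=E^*\{\psi\,e(X_1)\,h_1(X_1,Y_1)\,h_2(X_2,Y_2)\}.$$
As a quadratic form in the pair, $\mathcal B$ vanishes on the convex cone $\mathcal H_t^+$. By polarization it vanishes on $\mathcal H_t$, and
$$
\mathcal B(h_1,h_2')+\mathcal B(h_1',h_2)=0\quad\text{for all }(h_1,h_2),(h_1',h_2')\in\mathcal H_t. \tag{10}
$$

Every $h\in\mathcal H$ can be written as $u(X)+v(X)\varepsilon/\sigma^2(X)+h^\perp$, where $u$ and $v$ are bounded and $h^\perp$ is conditionally orthogonal to $1$ and $\varepsilon$. The pairs $(h^\perp,0)$ and $(0,h^\perp)$ lie in $\mathcal H_t$. Also, every element of $\mathcal H$ occurs as either coordinate of some pair in $\mathcal H_t$, with a partner of the form $u+v\varepsilon/\sigma^2$. So (10) gives $\mathcal B(h^\perp,h')=\mathcal B(h',h^\perp)=0$ for all $h'\in\mathcal H$.

Now subtract from $\psi\,e(X_1)$ its $P^*$-projection, given $(X_1,X_2)$, on $1,\varepsilon_1,\varepsilon_2,\varepsilon_1\varepsilon_2$. The remainder is orthogonal to every product $h_1h_2$. These products span a dense subspace of $L_2(P^*)$. Thus
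$$
\psi\,e(X_1)=d_0+d_1\varepsilon_1+d_2\varepsilon_2+d_{12}\varepsilon_1\varepsilon_2,
$$
where the coefficients are functions of $(X_1,X_2)$.

Take $h_1=u_1+v\varepsilon/(e\sigma^2)$ and $h_2=u_2-tv\varepsilon/\sigma^2$. Here $u_1,u_2,v$ are bounded functions of $x$ that vanish off some $A_K$, and $u_1=u_2$ under (3). This pair lies in $\mathcal H_t$, so
$$
E^*\Big\{d_0u_1(X_1)u_2(X_2)+\frac{d_1}{e(X_1)}v(X_1)u_2(X_2)-t\,d_2u_1(X_1)v(X_2)-t\frac{d_{12}}{e(X_1)}v(X_1)v(X_2)\Big\}=0.
$$
Rescaling $v$ and varying $t$ shows that each of the four terms has mean zero. Hence $d_1=d_2=0$. Since $(X_1,X_2)$ is exchangeable under $P^*$, polarization in $v$ shows that $d_{12}/e(X_1)$ is antisymmetric.

Without (3), $u_1$ and $u_2$ vary freely, so $d_0=0$. With (3), $d_0$ is antisymmetric, so $d_0/e(X_1)$ is an antisymmetric multiple of $e(X_2)/\{e(X_1)+e(X_2)\}$. In both cases $\psi\in\mathcal K$. With Step 1, this proves (a).

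*Step 4: paths that move $\theta$.* Let $\delta=(\delta_\beta,\delta_\alpha)$ be small, with $\delta_\alpha=0$ if (3) is not imposed. In each stratum, multiply the population law on $\{D=1\}$ by $\exp(\delta_\alpha^TX)$ and renormalize. The new risk $p_\delta$ satisfies $\operatorname{logit}p_\delta=\operatorname{logit}p+\delta_\alpha^TX$.

Next multiply the conditional density of $Y$ given $(X,D,Z)$ by $1+\Delta\zeta$, where $\zeta$ is from Lemma 2 and
$$
\Delta=\mu(X;\beta_0+\delta_\beta)-\mu(X;\beta_0)-\gamma\,(p_\delta-p).
$$
The conditional mean of $Y$ becomes $\mu(X;\beta_0+\delta_\beta)+\gamma(D-p_\delta)$. So the new stratum is in the model with parameter $\theta+\delta$. Averaging the likelihood ratio over $Z$ given the data, we obtain a law $P^\delta$ with
$$dP^\delta/dP=1+\delta^T\dot\ell+O(|\delta|^2)$$
uniformly, for a bounded $\dot\ell$.

The same construction applies to the strata of any $Q$ from Step 2. There $\gamma$ is bounded, and we may take the bounded function $\zeta=\xi E^*(h_j\mid X)/h_j$. For any finite sum $Q$ of such measures, the normalized path $P^{s\delta}+sQ^{s\delta}$ has score $\delta^T\dot\ell+L_Q-EL_Q$.

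These scores form a convex cone. By Step 3, its closed linear span contains $\mathcal K^\perp$ as well as $\dot\ell$. It therefore contains the projection of $\dot\ell$ on $\mathcal K$, which by (9) is $-J^T\Omega^{-1}S\rho$. This is the efficient score. If $\mathcal I$ is nonsingular, (9) also shows that $-\mathcal I^{-1}J^T\Omega^{-1}S\rho$ is the efficient influence function relative to this cone. For a differentiable parameter and a tangent set that is a convex cone, the covariance of that function is the convolution and local asymptotic minimax bound (van der Vaart, 1998, Theorems 25.20 and 25.21). This proves (b). ∎

### A.5 Proof of Corollary 2

Condition on the half used to fit $\widehat\kappa$. At the true parameter, $(\widehat\kappa-\kappa^*)S\rho$ has mean zero by (5). Its variance is $o_p(1)$ because $\Omega$ is bounded. Therefore
$$\mathbb P_n(\widehat\kappa S\rho)=\mathbb P_n(\kappa^*S\rho)+o_p(n^{-1/2}).$$
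The first two derivatives of $\rho$ have local envelopes with bounded second moments given $W$. So the derivative of the estimating equation converges to $E(\kappa^*J)$, uniformly on shrinking neighborhoods of $\theta$. A Taylor expansion of the Newton step gives the result. ∎

### A.6 Proof of Theorem 3

By exchanging the roles of cases and controls, we may assume $r=1$. We split each stratum into two strata that have the same control law and slope $\beta$.

Let $\lambda>0$ be small and let $|\beta-\beta_0|\le\lambda^2$. Put
$$
\mu_0=g^{-1}(\eta+X^T\beta_0),\qquad \mu_\pm=g^{-1}(\eta\pm\lambda+X^T\beta),\qquad w=\frac{\mu_0-\mu_-}{\mu_+-\mu_-}.
$$
Since $\eta$ and $X$ are bounded, $w=1/2+O(\lambda)$ and $w\mu_+-\mu_0/2=O(\lambda)$ uniformly.

Let $m_1=E_{\rm pop}(Y\mid X,Z,D=1)$, which is bounded. With $\zeta$ from Lemma 2, define
$$
u=\frac1p\Big[\big(w-\tfrac12\big)+\zeta\big\{w\mu_+-\tfrac12\mu_0-\big(w-\tfrac12\big)m_1\big\}\Big].
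$$
Then $u=O(\lambda)$. Fix $\lambda$ so small that $|u|<1/2$. Give each member of the population a label $T\in\{+,-\}$, with
$$P_{\rm pop}(T=+\mid X,Y,D,Z)=\tfrac12+Du.$$
By the properties of $\zeta$,
$$
P_{\rm pop}(T=+\mid X,Z)=w,\qquad E_{\rm pop}\{Y1(T=+)\mid X,Z\}=w\mu_+.
$$
Since $w\mu_++(1-w)\mu_-=\mu_0$, it follows that $E_{\rm pop}(Y\mid X,Z,T=\pm)=\mu_\pm$. So the strata $(Z,T)$ satisfy (2) with slope $\beta$.

Now match on $(Z,T)$. Draw $Z$ as before, and draw $T$ from its law among the cases of stratum $Z$. The controls have law $F_0$ for either value of $T$. After averaging over $T$, the single case has law $F_1$ and is independent of the controls given $Z$. The observed law is therefore $P$, for every $c$. Take $\delta=\lambda^2$. ∎

### A.7 Proof of Theorem 4

*Part (a).* Dropping members is an affine map of $\mathcal P(\beta_0)$ onto the corresponding set for the smaller design, and null sets have null preimages. By this and by symmetry, it suffices to treat settings (b) and (c) of Theorem 1. In the relative interior of $\mathcal P(\beta_0)$, every covariate configuration has positive probability. So in setting (c), $\alpha$ is identified with nonsingular information. If (3) is not imposed, choose any $\alpha$ for which $e$ is one-to-one on $\mathcal X$.

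For a set $w$ of four distinct points of $\mathcal X$, put
$$\Psi_w(P,\beta)=E\{S\,1(W=w)\,\rho(\beta)\}.$$
Consider the unnormalized case and control measures supported on $w$ for which, at $\beta_0$,
$$
F_1[R]=ae+B,\quad F_1[H]=e-\chi B,\quad F_0[R]=a-tB,\quad F_0[H]=1+t\chi B.
$$
Here measures on $w$ are written as vectors, and products are coordinatewise. We take $\chi(x)=\exp(x^T\beta_0)$ for the logit link and $\chi=0$ otherwise. By (F), such measures exist for $(a,B,t)$ in an open set, with $B\in\mathbb R^4$ small and $t>0$. They satisfy $F_0[R-aH]=-tF_1[R-aH]$ and $F_1[1]=eF_0[1]$. By Lemma 1 they define strata obeying both (2) and (3).

By the formulas in A.2, $\Psi_w$ for such a stratum is a nonzero multiple of
$$\Delta=\det\big(F_1[R(\beta)],\,F_1[H],\,F_0[R(\beta)],\,F_0[H]\big),$$
which is a polynomial in $(a,B,t)$. Let $b(x)=x^T(\beta_0-\beta)$. For the identity link, $R(\beta)=R+b$, and the part of $\Delta$ that is linear in $B$ is
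$$
\det(B,e,b,1)-t\det(be,e,B,1). \tag{11}
$$
For the other links, $R(\beta)=\omega R$ with $\omega=\exp b$. The part of $\Delta$ of degree one in both $a$ and $B$ is then $a$ times (11), with $(\omega B,\omega)$ in place of $(B,b)$.

Expression (11) vanishes for all $(B,t)$ only if both $b$ and $be$ lie in the span of $1$ and $e$ on $w$. Since $1,e,e^2$ are linearly independent on $w$, this forces $b$ to be constant on $w$. The same holds for $\omega$. Thus, whenever $b$ is not constant on $w$, some stratum supported on $w$ has $\Psi_w\ne0$. That stratum has $\Psi_{w'}=0$ for all $w'\ne w$. A stratum supported on a single point makes every $\Psi_w$ zero.

If $\beta\ne\beta_0$, then $b$ takes different values at two points of $\mathcal X$. At least $\binom{N-2}{2}\ge N\ge q+1$ sets $w$ contain both points. Hence the affine map $P\mapsto(\Psi_w(P,\beta))_w$ has rank at least $q+1$ on the affine hull $\mathcal A$ of $\mathcal P(\beta_0)$.

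By the implicit function theorem, the set of $(\beta,P)$ with $\beta\ne\beta_0$ and all $\Psi_w(P,\beta)=0$ is covered by countably many smooth manifolds of dimension $\dim\mathcal A-1$. Its projection on $\mathcal A$ is null. So (I1) holds for almost every $P$.

For (I2), differentiate at $\beta_0$ in a direction $v\ne0$. For each link, the coefficient examined above has derivative (11) with $b(x)=-x^Tv$. The same rank bound therefore holds. The same dimension count, with $v$ in place of $\beta$, gives (I2) for almost every $P$.

*Part (b).* By symmetry, take $r=1$. Let $\mathcal L$ be the linear span of all products $F_1\otimes F_0^{\otimes c}$ of measures on $\mathcal X\times\mathcal Y$, subject to $F_1[1]=eF_0[1]$ if (3) is imposed. This space does not depend on $\beta$, and it contains every $\mathcal P(\beta)$. We first show that $\mathcal P(\beta_0)$ spans it.

Let $\psi$ have mean zero under every law in $\mathcal P(\beta_0)$. Write $F_d(x,y)=f_d(x)Q_d(y\mid x)$ with $f_d>0$, taking $f_1=ef_0$ under (3). Let $m_d(x)$ be the mean of $Q_d(\cdot\mid x)$, and put
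$$
\mu_\eta(x)=g^{-1}(\eta+x^T\beta_0),\qquad \phi(x,y)=\int\psi\{(x,y),\cdot\}\,dF_0^{\otimes c}.
$$
By Lemma 1, $(F_1,F_0)$ defines a stratum of the model whenever
$$
m_1=\mu_\eta+s\,(f_0/f_1)(\mu_\eta-m_0)\quad\text{for some }s>0.
$$
For $\eta$ near $\eta_0$ and small $s$, this $m_1$ lies strictly inside the range of $\mathcal Y$. We may then choose $Q_1>0$ and perturb it freely while keeping its means fixed. Since $\int\phi\,dF_1$ remains zero, $\phi$ is affine in $y$, say $\phi(x,y)=A(x)+B(x)y$. Separating the powers of $s$ gives, for all $\eta$ in an interval,
$$
\sum_xf_1(A+B\mu_\eta)=0,\qquad \sum_xf_0B(\mu_\eta-m_0)=0. \tag{12}
$$

We show that $B=0$ in each design that is not adequate.

1. *Disease risk unrestricted.* Here $f_1$ is arbitrary, so $A+B\mu_\eta=0$ at every $x$. Varying $\eta$ gives $B=0$.

2. *Model (3) with the logit link.* As functions of $\exp\eta$, the $\mu_\eta(x)$ are rational, with distinct poles $-\exp(-x^T\beta_0)$. Together with the constant $1$ they are linearly independent. The first equation in (12) gives $B=0$.

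3. *Model (3) with the identity or log link, and $c\le2$.* Put $C=f_0B$ for the identity link and $C=f_0B\exp(x^T\beta_0)$ for the log link. Let $r_0(x)$ be the mean of $R$ under $Q_0(\cdot\mid x)$. Varying $\eta$ in (12) shows that the vector $C$ is orthogonal to $e$, $1$ and $r_0$.

   For fixed $Q_0$, $C$ is a homogeneous polynomial in $f_0$ of degree $c+1\le3$, and $C(x)$ is divisible by $f_0(x)$. The coefficient vector of each monomial is therefore supported on at most three points, and it is orthogonal to $1$, $e$ and $r_0$. Since $e$ is one-to-one, for a dense set of $Q_0$ these three vectors are independent on every three points of $\mathcal X$. So $C=0$ for those $Q_0$, and by continuity for all $Q_0$.

With $B=0$, (12) gives $\sum_xf_1A=0$. Thus $\psi$ integrates to zero against every generator of $\mathcal L$ with positive $f_0$ and $f_1$, and by continuity against all generators. Hence $\mathcal P(\beta_0)$ spans $\mathcal L$.

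Let $\mathcal L_1$ be the set of elements of $\mathcal L$ with total mass one. A point $P$ in the relative interior of $\mathcal P(\beta_0)$ is interior to a full-dimensional simplex of $\mathcal L_1$ with vertices in $\mathcal P(\beta_0)$. By Carathéodory's theorem, each vertex is a mixture of finitely many strata.

Let $\beta$ be near $\beta_0$. In each of these strata and at each $x$, mix the laws of $Y$ given $(X,D)$ with a small point mass at $\min\mathcal Y$ or $\max\mathcal Y$, so that the population mean becomes $g^{-1}(\eta+x^T\beta)$. The law of $(X,D)$ is unchanged. The perturbed vertices lie in $\mathcal P(\beta)\subset\mathcal L_1$, and they converge to the original vertices as $\beta\to\beta_0$. So $P$ remains in their convex hull, and $P\in\mathcal P(\beta)$, for all $\beta$ near $\beta_0$. Finally, the relative boundary of a convex set is null. ∎

### A.8 Proof of Proposition 1

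Let $b(x)$ be the true linear predictor minus the trial one. It is a nonzero affine function, and it is nonconstant in settings (b) and (c). Put $u_0=\gamma p(1-p)$ and $u=u_0+pb$. By (4),
$$
F_1[\varepsilon+b]=\frac{u}{\pi}f,\quad F_1[1]=\frac{p}{\pi}f,\quad F_0[\varepsilon+b]=\frac{b-u}{1-\pi}f,\quad F_0[1]=\frac{1-p}{1-\pi}f.
$$
After column operations, which also remove the set effect, equation (5) at the trial value becomes
$$
\tilde E\det(u,b)=0\ \text{ in setting (a)},\qquad \tilde E\det(u,p,b,1)=0\ \text{ in settings (b) and (c)}.
$$
Row $j$ is evaluated at $x_j$, and $\tilde E$ integrates over $Z$ with a bounded positive weight. These expressions are real analytic in the $x_j$. If they vanish on a set of positive measure, they vanish on all of Euclidean space.

Choose $v$ with $\alpha^Tv>0$ such that $s\mapsto b(sv)$ is nonzero, and is nonconstant in settings (b) and (c). Along $x=sv$, the functions $p$, $u$ and $u_0$ tend to zero as $s\to-\infty$. The functions $1-p$, $u-b$ and $u_0$ tend to zero as $s\to\infty$. These limits are uniform in $Z$.

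In setting (a), the equation says that $\tilde Eu=\lambda b$ for a constant $\lambda$. The first limit gives $\lambda=0$ and the second gives $\lambda=\tilde E1>0$, a contradiction.

In the other settings, put $x_4=sv$, divide by $b(x_4)$ and let $s\to-\infty$. This gives $\tilde E\det(u,p,1)=0$. Putting $x_3=sv$ and letting $s\to-\infty$ gives $\tilde E\det(u,p)=0$. Now put $x_2=sv$, divide by $b(x_2)$ and let $s\to\infty$. This gives $\tilde Ep(x_1,Z)=0$, a contradiction. So (I1) holds.

For (I2), keep the terms that are linear in $b$, which replaces $u$ by $u_0$. The same limits, without the last division, give $\tilde Eu_0\equiv0$. This forces $\gamma\equiv0$, contrary to assumption. The conditional logistic information is nonsingular because $X$ has a density. ∎

### A.9 Proof of Proposition 2

For a set $w$ of two covariate values, take strata supported on $w$ with $F_1[1]=F_0[1]=1$, $F_1[\varepsilon]=B$ and $F_0[\varepsilon]=-B$, where $B\in\mathbb R^2$ is small. Let $b=\mu(\cdot\,;\beta_0)-\mu(\cdot\,;\beta)$. Then $\Psi_w$, defined as in A.7, is a nonzero multiple of
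$$\det(B+b,\,b-B)=2\det(B,b).$$
This is nonzero for some $B$ unless $b$ vanishes on $w$.

If $\beta\ne\beta_0$, then $b$ is nonzero at some covariate value, and hence on at least $N-1\ge q+1$ sets $w$. The same is true of the derivative of $b$ in any nonzero direction. The rank and dimension argument of A.7 now gives (I1) and (I2) for almost every law. ∎
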